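\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\def\RR{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\cF{\mathcal{F}}
\def\aaa{\mathrm{AAA}}

\begin{document}
\title{Adjusted Anderson Acceleration From Any Starting Point:\\ A Quasi-Newton Method with Newton's Global Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a quasi-Newton method can match the global iteration bound of Newton's method on nonlinear equations that are neither symmetric nor monotone. Suppose that the Jacobian is $M$-Lipschitz in the Frobenius norm and that the Newton correction is at most $c$ times the residual, and let $\ell=c^2M\norm{F(x_0)}$. The damped Newton method reaches its region of fast convergence with $\cO(\ell)$ full Jacobians. Our method uses at most one function value and six products with the Jacobian or its transpose per iteration, and it never restarts its approximate Jacobian. If the initial matrix is within Frobenius distance $\ell/c$ of the initial Jacobian, then
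$\norm{F(x_k)}\le(1+\sqrt k/\ell)^{-k/C}\norm{F(x_0)}$ for all $k\ge C\ell$, where $C$ is an absolute constant. Neither the dimension nor the norm of the Jacobian appears. A more general bound covers every initial matrix and every finite Schatten exponent. In high dimension, both the threshold and the rate are optimal among deterministic methods, up to the value of $C$. Moreover, every deterministic method that avoids transposed products needs $\Omega(\ell^2)$ calls to reach an accuracy that ours reaches in $\cO(\ell)$.
\end{abstract}

\section{Introduction}

We study the system of nonlinear equations
\begin{equation}\label{eq:prob}
F(x)=0,
\end{equation}
where $F:\RR^n\to\RR^n$ is continuously differentiable with Jacobian $J(x)$. With automatic differentiation, a product $J(x)s$ or $J(x)^\top v$ costs a small multiple of one evaluation of $F$, whereas the whole Jacobian takes $n$ products in general \cite{GW08}. Anderson's acceleration \cite{And65} and Broyden's method \cite{Bro65} avoid this expense by correcting an approximate Jacobian as they go. The basic question about such methods is how many more iterations than Newton's method they need.

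Near a solution, much is known. Superlinear convergence is classical \cite{BDM73}, and explicit rates are available for the classical, greedy, random and block Broyden methods \cite{LYZ21,YLZ21,LCLL23}. Ye, Lin, Chang and Zhang \cite{YLCZ24} proposed the Adjusted Anderson Acceleration (\texttt{AAA}), which uses products with both $J$ and $J^\top$, needs no restart, and converges $n$-step super quadratically. Its update is a member of the adjoint Broyden family, whose local order was studied in \cite{GSW08,SGW10}. These theorems start where Newton's method has almost finished. For instance, \cite{YLCZ24} requires an initial error of order $1/n$ and an accurate initial matrix.

Far from a solution, the benchmark is the damped Newton or Gauss--Newton method. It enters its quadratic phase after $\cO(\ell)$ iterations \cite{Nes07,PT20}, where
\[
\ell=c^2M\norm{F(x_0)},
\]
$M$ is a Lipschitz constant of $J$, and $c$ bounds the inverse Jacobian. The guarantees that we know for cheaper iterations are of four kinds. Broyden-like methods with a line search converge globally, but the results are asymptotic \cite{Gri86,LF00,SW09}. Jiang and Mokhtari \cite{JM24}, building on \cite{JJM23}, obtain explicit global superlinear rates, but for strongly monotone equations. Matrix-free Levenberg--Marquardt methods need no monotonicity, but their product counts grow with the norm of the Jacobian \cite{MOT23,MOT25}. Finally, one can recompute the full matrix periodically \cite{LLL25}, at a cost that grows with $n$. This leaves open whether $\cO(\ell)$ \emph{products} can do the work of $\cO(\ell)$ \emph{Jacobians}. It also leaves open whether the transposed product in \texttt{AAA} gives a global advantage over the classical methods, which do without it.

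This paper answers both questions positively when $M$ is measured in the Frobenius norm, as it is in \cite{YLCZ24}. We first show that the \texttt{AAA} update tracks an arbitrarily moving matrix: in every Schatten norm, its errors are bounded by the total variation of the target (Theorem~\ref{thm:track}). We then build a method that converges for every initial matrix $B_0$ (Theorem~\ref{thm:main}). If $c\norm{B_0-J(x_0)}_F\le\ell$, it satisfies
\begin{equation}\label{eq:headline}
\norm{F(x_k)}\le\Big(1+\frac{\sqrt k}{\ell}\Big)^{-k/C}\norm{F(x_0)}\qquad\text{for all }k\ge C\ell .
\end{equation}
Thus $\cO(\ell)$ products reduce the residual by a factor $e^{-\sqrt\ell}$, while a factor of order $1/\ell$ suffices to enter Newton's quadratic region. Finally, we prove that Eq.~\eqref{eq:headline} is optimal for deterministic methods, and that without transposed products they need $\Omega(\ell^2)$ calls to gain the factor $1/\ell$ (Theorem~\ref{thm:lower}). The last bound covers Anderson's acceleration, Broyden's method and Newton--GMRES with any deterministic line search, memory or restart rule.

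\section{Preliminaries}
\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and the spectral norm. For $1\le p<\infty$, the Schatten norm $\norm{A}_p$ is the $\ell_p$-norm of the singular values of $A$. Hence $\norm{A}_1$ is the nuclear norm and $\norm{A}_2=\norm{A}_F$. The coordinate vectors are $e_1,e_2,\dots$. The letters $C,C_0,C_1,\dots$ and the constants hidden by $\cO,\Omega,\Theta$ are absolute, and we do not optimize them. For $B\in\RR^{n\times n}$ we define the skew-symmetric matrix
\[
K(B)=\begin{pmatrix}0&B^\top\\-B&0\end{pmatrix}.
\]

\subsection{Two Assumptions}

We use global counterparts of the two assumptions that \cite{YLCZ24} imposes at the solution.

\begin{assume}\label{ass:lip}
There are $p\in[1,\infty)$ and $M_p\ge M>0$ such that, for all $x,y$,
\[
\norm{J(x)-J(y)}\le M\norm{x-y},\qquad \norm{J(x)-J(y)}_p\le M_p\norm{x-y}.
\]
\end{assume}

The main case is $p=2$ and $M=M_2$. The Frobenius norm often costs nothing extra. Let $F(x)=Ax+P\varphi(Qx)-b$, where $\varphi$ acts entrywise and $\varphi'$ is $1$-Lipschitz. Then the usual spectral estimate $\norm{P}\norm{Q}^2$ is also a valid value of $M_2$. Logistic regression and discretized semilinear equations have this form.

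\begin{assume}\label{ass:reg}
There is $c>0$ such that, whenever $\norm{F(x)}\le\norm{F(x_0)}$, the Newton equation $J(x)d=-F(x)$ has a solution with $\norm d\le c\norm{F(x)}$.
\end{assume}

This holds if $\norm{J(x)^{-1}}\le c$ on the level set. It also covers underdetermined systems with uniformly surjective Jacobian, after padding with zero equations. Our bounds involve two dimensionless numbers,
\begin{equation}\label{eq:lV}
\ell=c^2M\norm{F(x_0)},\qquad V=c\norm{B_0-J(x_0)}_p+c^2M_p\norm{F(x_0)} .
\end{equation}
Increasing $c$ if necessary, we assume $\ell\ge1$. Note that $V\ge\ell$.

\subsection{The Adjusted Anderson Update and Its Transpose}

Given matrices $B,J$ and a vector $s\ne0$, let $R=J-B$. The update of \cite{YLCZ24} is
\begin{equation}\label{eq:aaa}
\aaa(B,J,s)=B+uu^\top R,\qquad u=Rs/\norm{Rs},
\end{equation}
with $B$ unchanged if $Rs=0$. We also use its transposed form
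\[
\aaa^\top(B,J,v)=\aaa(B^\top,J^\top,v)^\top .
\]
Each form takes one product with $J$ and one with $J^\top$. We call $\norm{Rs}/\norm s$, respectively $\norm{R^\top v}/\norm v$, the \emph{error} of the update.

\section{The Adjusted Anderson Update From the Perspective of Matrix Tracking}

Far from a solution, the Jacobian moves too much for $B$ to stay close to it. In this section we bound the errors that the updates actually meet, with no smallness condition and for arbitrary directions.

\subsection{A Single Update}

\begin{prop}\label{prop:one}
Let $B_+$ come from $B$ by an update of either form with error $\varepsilon$. Put $R=J-B$ and $R_+=J-B_+$. Then, for every $p\in[1,\infty)$,
\begin{equation}\label{eq:one}
\norm{R_+}_p^p+\varepsilon^p\le\norm R_p^p .
\end{equation}
Moreover, $\ker R\subseteq\ker R_+$ and $\ker R^\top\subseteq\ker R_+^\top$. The direct form gives $R_+s=0$, and the transposed form gives $R_+^\top v=0$.
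\end{prop}
\begin{proof}
By transposition it suffices to treat the direct form, and we may assume $\norm s=1$ and $\varepsilon>0$. Then $Rs=\varepsilon u$ and $R_+=(I-uu^\top)R$. This gives $R_+s=0$, $u^\top R_+=0$ and $\ker R\subseteq\ker R_+$. Since $u$ lies in the range of $R$, so does the range of $R_+$. Equivalently, $\ker R^\top\subseteq\ker R_+^\top$.

Averaging $R$ with a reflected copy, we get
\[
\tfrac12\big(R+(I-2uu^\top)R(I-2ss^\top)\big)
=uu^\top Rss^\top+(I-uu^\top)R(I-ss^\top)=\varepsilon us^\top+R_+ .
\]
The left side has Schatten norm at most $\norm R_p$. The two terms on the right have orthogonal column spaces and orthogonal row spaces. So the nonzero singular values of their sum are $\varepsilon$ and those of $R_+$, which proves Eq.~\eqref{eq:one}.
\end{proof}

\subsection{Tracking a Moving Jacobian}

\begin{thm}\label{thm:track}
Let $J_0,J_1,\dots$ be arbitrary matrices. Let $B_{i+1}$ come from $B_i$ by an update of either form with target $J_i$, in any direction, and let $\varepsilon_i$ be its error. Then, for all $k\ge0$ and $p\in[1,\infty)$,
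\[
\Big(\sum_{i=0}^{k}\varepsilon_i^p\Big)^{1/p}\le\norm{J_0-B_0}_p+\sum_{i=0}^{k-1}\norm{J_{i+1}-J_i}_p .
\]
\end{thm}
\begin{proof}
Let $\Phi_k=\big(\sum_{i<k}\varepsilon_i^p+\norm{J_k-B_k}_p^p\big)^{1/p}$. By Eq.~\eqref{eq:one},
\[
\Big(\sum_{i\le k}\varepsilon_i^p+\norm{J_k-B_{k+1}}_p^p\Big)^{1/p}\le\Phi_k .
\]
Thus $\Phi_k$ bounds the left side of the claim. By Minkowski's inequality, the same display gives $\Phi_{k+1}\le\Phi_k+\norm{J_{k+1}-J_k}_p$. Summing finishes the proof.
\end{proof}

\begin{remark}
Equality holds for a constant target when the directions run through the right singular vectors of $J_0-B_0$. For $p=2$, the theorem is a version of the classical bounded deterioration estimate \cite{BDM73}. For $p<2$, it fails for Broyden's update $R_+=R(I-ss^\top)$. Indeed, let $R=e_1w^\top$ with $\norm w=1$ initially, and always choose a unit vector $s$ with $\ip{w,s}=\delta\norm w$. The errors are $\delta(1-\delta^2)^{i/2}$, and the sum of their $p$-th powers is unbounded as $\delta\to0$.
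\end{remark}

\section{Global Acceleration Without Restart}

We first describe the algorithm. We then analyze its work on the linearized equation at one point, and finally combine the points by means of Theorem~\ref{thm:track}.

\subsection{Algorithm Description}

At the current point $x$, write $F=F(x)$, $J=J(x)$, $r=\norm F$ and $\mu=\sqrt{Mr}$. We use the Levenberg--Marquardt model
\[
q(d)=\norm{F+Jd}^2+\mu^2\norm d^2 .
\]
Its minimizer $d_*$ is the first block of the solution $z_*=(d_*,(F+Jd_*)/\mu)$ of
\begin{equation}\label{eq:saddle}
Az=b,\qquad A=\mu I+K(J),\qquad b=(0,F)\in\RR^{2n}.
\end{equation}
This linear system is monotone for every $J$. We apply to it an extragradient step that is implicit in $B$ and explicit in $J-B$, and we average the trial points. The step and the averaging come from \cite{SS99,Tse00,MS10}. The idea of learning the matrix from rejected step sizes is taken from \cite{JJM23,JM24}.

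One more device is needed, because a Newton-type step may gain only a fraction $1/\ell$ of the residual. On arriving at $x$, we make a transposed update in the direction $F$. By Proposition~\ref{prop:one}, the identity $(J-B)^\top F=0$ then survives all later updates at $x$. So the direction $b$ needs no proximal penalty, and we remove it with the projection
\[
\Pi=I-bb^\top/r^2 .
\]
The method is listed in Algorithm~\ref{alg}. The matrix $B$ and the step size $\eta$ are never reset.

\begin{algorithm}[ht]
\caption{Global \texttt{AAA} Method.}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x_0$ with $F(x_0)\neq0$, $B_0$, $M$. Set $x=x_0$, $B=B_0$, $\eta=(M\norm{F(x_0)})^{-1/2}$, and run \textsc{Arrive}.
\FOR{$k=0,1,2,\dots$}
\STATE Solve $\big(\eta^{-1}\Pi+\mu I+K(B)\big)w=b-Az$, and write $\Pi w=(s,v)$.
\IF{$\norm{(J-B)s}>\norm s/(2\eta)$}
\STATE Reject: $B\leftarrow\aaa(B,J,s)$, \ $\eta\leftarrow\eta/2$.
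\ELSIF{$\norm{(J-B)^\top v}>\norm v/(2\eta)$}
\STATE Reject: $B\leftarrow\aaa^\top(B,J,v)$, \ $\eta\leftarrow\eta/2$.
\ELSE
\STATE Accept: $\hat z=z+w$, \ $a\leftarrow a+\eta\hat z$, \ $S\leftarrow S+\eta$, \ $z\leftarrow z-\eta(A\hat z-b)$, \ $\eta\leftarrow2\eta$.
\STATE Let $d$ be the first block of $a/S$.
\STATE If $q(d)+\norm z^2/S^2\le r^2$, then move: $x\leftarrow x+d$, and run \textsc{Arrive}.
\ENDIF
\STATE $x_{k+1}=x$.
\ENDFOR
\end{algorithmic}
\smallskip
\textsc{Arrive}: evaluate $F=F(x)$ and stop if $F=0$. Otherwise let $J,r,\mu,q,A,b,\Pi$ refer to $x$, set $B\leftarrow\aaa^\top(B,J,F)$, and set $z=0$, $a=0$, $S=0$.
\end{algorithm}

\begin{remark}\label{rmk:cost}
The only problem constant that the method uses is $M$. An iteration takes two products for $Az$ and two for the tests. The vectors $A\hat z-b$ and $Jd$ then follow from Eq.~\eqref{eq:g} below and linearity. A rejection takes one more product, and a move takes one value of $F$ and two more products. So an iteration costs at most one function value and six products.

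The matrix in line 3 does not involve $J$. Its symmetric part is positive definite, so the step exists even if $B$ is singular. Given a singular value decomposition of $B$, line 3 takes $\cO(n^2)$ operations, and fast rank-one updating techniques such as those in \cite{GE95} apply to that decomposition. Our theorems count accesses to $F$ and assume exact arithmetic.
\end{remark}

\subsection{Convergence for the Linearized Equation}

In this subsection we fix a point $x$ with $0<r\le\norm{F(x_0)}$, and put
\[
h=c^2Mr=c^2\mu^2,\qquad q_*=q(d_*),\qquad \Delta=r^2-q_*,\qquad D=\norm{\Pi z_*}.
\]

\begin{lemma}\label{lem:model}
It holds that
\begin{equation}\label{eq:model}
q_*\le\frac{hr^2}{1+h},\qquad \Delta\ge\frac{r^2}{1+h},\qquad D^2\le\frac{c^2\Delta}{1+h},\qquad D\le\frac{c\Delta}{r}.
\end{equation}
Moreover, $q(d')-q_*\le\norm{Az'-b}^2$ for every $z'=(d',y')\in\RR^{2n}$.
\end{lemma}
\begin{proof}
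Let $d_N$ be the Newton correction from Assumption~\ref{ass:reg}. Then $q(\alpha d_N)\le((1-\alpha)^2+\alpha^2h)r^2$. Taking $\alpha=1/(1+h)$ gives the first two inequalities.

The formula for $z_*$ gives $\norm{z_*}^2=q_*/\mu^2$. Since $K(J)$ is skew-symmetric, $\ip{b,z_*}=\ip{Az_*,z_*}=q_*/\mu$. Therefore
\[
D^2=\frac{q_*}{\mu^2}-\frac{q_*^2}{\mu^2r^2}=\frac{q_*\Delta}{\mu^2r^2}\le\frac{c^2\Delta}{1+h}\le\frac{c^2\Delta^2}{r^2}.
\]
Using skew-symmetry once more,
\[
\norm{A(z'-z_*)}^2=\mu^2\norm{z'-z_*}^2+\norm{K(J)(z'-z_*)}^2\ge\mu^2\norm{d'-d_*}^2+\norm{J(d'-d_*)}^2,
\]
and the right side equals $q(d')-q_*$.
\end{proof}

The next lemma uses a potential that does not involve $B$. This is why the updates of $B$ never undo earlier progress.

\begin{lemma}\label{lem:inner}
In every accepted iteration at $x$, the quantities tested in line 11 satisfy
\[
\norm d\le4D,\qquad q(d)-q_*\le\frac{\norm z^2}{S^2}\le\frac{4D^2}{S^2}.
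\]
\end{lemma}
\begin{proof}
Consider an accepted iteration, and let $R=J-B$. By Proposition~\ref{prop:one}, $R^\top F=0$, that is, $K(R)b=0$. As $K(R)$ is skew-symmetric, $K(R)=\Pi K(R)\Pi$. Line 3 now gives
\begin{equation}\label{eq:g}
g:=A\hat z-b=K(R)\Pi w-\eta^{-1}\Pi w .
\end{equation}
Hence $\Pi g=g$, and by induction $\Pi z=z$ at all times.

Put $e=\eta K(R)\Pi w$, so that $\eta g=e-\Pi w$. The two tests give $\norm e\le\norm{\Pi w}/2$. With $\xi=\Pi(\hat z-z_*)$, the old value $z$ and the new value $z_+=z-\eta g$ satisfy
\[
z-\Pi z_*=\xi-\Pi w,\qquad z_+-\Pi z_*=\xi-e .
\]
Also $\ip{g,\xi}=\ip{g,\hat z-z_*}=\mu\norm{\hat z-z_*}^2\ge0$. Consequently,
\[
\norm{z-\Pi z_*}^2-\norm{z_+-\Pi z_*}^2=2\eta\ip{g,\xi}+\norm{\Pi w}^2-\norm e^2\ge\tfrac34\norm{\Pi w}^2 .
\]
We start from $z=0$, and rejections leave $z$ unchanged. So $\norm{z-\Pi z_*}\le D$ throughout. It follows that $\norm z\le2D$, $\norm{\Pi w}\le2D$ and $\norm{\Pi\hat z}\le4D$. The projection $\Pi$ does not change the first block, so averaging gives $\norm d\le4D$.

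Finally, summing over the accepted iterations at $x$ gives $A(a/S)-b=S^{-1}\sum\eta g=-z/S$. The last statement of Lemma~\ref{lem:model} completes the proof.
\end{proof}

\begin{lemma}\label{lem:move}
The step sizes of the accepted iterations at $x$ that do not move have sum at most $3c/\sqrt{1+h}$. If an iteration with step size $\eta$ moves to $x+d$, then $r_+=\norm{F(x+d)}$ satisfies
\begin{equation}\label{eq:move}
r_+\le\Big(1-\frac1{4(1+h)}\Big)r,\qquad \norm d\le16c\,(r-r_+),\qquad r_+\le\Big(\sqrt h+\frac{2c}\eta\Big)r .
\end{equation}
\end{lemma}
\begin{proof}
If $S^2\ge8c^2/(1+h)$, then Lemmas~\ref{lem:model} and~\ref{lem:inner} give
\[
q(d)+\norm z^2/S^2\le q_*+8D^2/S^2\le q_*+\Delta=r^2,
\]
and the iteration moves. This proves the first claim.

At a move, $r^2-q(d)\ge\norm z^2/S^2\ge q(d)-q_*$, so $q(d)\le r^2-\Delta/2$. By Lemma~\ref{lem:maj}, $r_+^2\le q(d)$, and hence $r_+\le r-\Delta/(4r)$. Together with $\Delta\ge r^2/(1+h)$ and $\norm d\le4D\le4c\Delta/r$, this gives the first two inequalities in Eq.~\eqref{eq:move}. Since $S\ge\eta$, we also have $r_+^2\le q_*+4D^2/\eta^2\le(h+4c^2/\eta^2)r^2$, which gives the third.
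\end{proof}

\subsection{Global Convergence for General Non-linear Equations}

By Lemma~\ref{lem:move} and induction, the residuals never increase, so the previous lemmas apply at every iterate. Let $\eta_i$ denote the step size used in iteration $i$.

\begin{lemma}\label{lem:steps}
Among the first $k$ iterations, the number of rejections exceeds the number of acceptances by at most $\log_2(64V)$. Furthermore,
\begin{equation}\label{eq:steps}
\Big(\sum_{i<k\ \mathrm{accepted}}(c/\eta_i)^p\Big)^{1/p}\le66V .
\end{equation}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:move}, the moves have total length at most $16c\norm{F(x_0)}$. Theorem~\ref{thm:track} and Assumption~\ref{ass:lip} then show that the errors of all updates have $\ell_p$-norm at most
\[
\norm{J(x_0)-B_0}_p+16cM_p\norm{F(x_0)}\le16V/c .
\]
A rejection makes an update with error greater than $1/(2\eta_i)$. Hence
\begin{equation}\label{eq:rej}
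\sum_{i<k\ \mathrm{rejected}}(c/\eta_i)^p\le(32V)^p .
\end{equation}
In particular, no step size below $c/(32V)$ is rejected. Since $\eta_0=c/\sqrt\ell\in[c/V,c]$, we get $\eta_k\ge c/(64V)$. The excess of rejections equals $\log_2(\eta_0/\eta_k)$, which proves the first claim.

An acceptance lowers $\eta^{-p}$ by $(1-2^{-p})\eta^{-p}$, and a rejection raises it by $(2^p-1)\eta^{-p}$. Telescoping and dividing by $1-2^{-p}\ge1/2$, we obtain
\[
\sum_{i<k\ \mathrm{accepted}}(c/\eta_i)^p\le2\ell^{p/2}+2^p\sum_{i<k\ \mathrm{rejected}}(c/\eta_i)^p\stackrel{\eqref{eq:rej}}{\le}(2V)^p+(64V)^p\le(66V)^p.\qedhere
\]
\end{proof}

We can now prove the main result. If the algorithm stops at an exact root, we set all later iterates equal to that root.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{ass:lip} and~\ref{ass:reg} hold, let $B_0$ be arbitrary, and let $\ell\ge1$ and $V$ be as in Eq.~\eqref{eq:lV}. Then the iterates of Algorithm~\ref{alg} satisfy
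\begin{equation}\label{eq:main}
\norm{F(x_k)}\le\Big(1+\frac{k^{1/p}}V\Big)^{-k/C}\norm{F(x_0)}
\qquad\text{for all }k\ge C\Big(\ell+\big(V\sqrt\ell\big)^{\frac p{p+1}}\Big).
\end{equation}
They converge to a root $x_*$, and $\norm{x_k-x_*}\le16c\norm{F(x_k)}$ for all $k$.
\end{thm}
\begin{proof}
We may assume $F(x_k)\ne0$. Put $\theta=p/(p+1)\in[1/2,1)$. We split the accepted iterations among the first $k$ into three groups: $N_0$ of them do not move, $N_1$ move from a point with $h\ge1$, and $N_2$ move from a point with $h<1$.

\textbf{Counting the iterations.} Initially $h=\ell$. By Eq.~\eqref{eq:move}, a move from a point with $h\ge1$ lowers $h$ by at least $1/8$. So at most $8\ell$ visited points have $h\ge1$, and $N_1\le8\ell$. The $j$-th smallest of these values of $h$ is at least $j/8$. At most $N_2+1$ visited points have $h<1$. By Lemma~\ref{lem:move}, the sum of $\eta_i/c$ over the first group is therefore at most
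\[
3\Big(\sum_{1\le j\le8\ell}\sqrt{8/j}+N_2+1\Big)\le3\big(17\sqrt\ell+N_2\big).
\]
H\"older's inequality over this group and Eq.~\eqref{eq:steps} give
\[
N_0=\sum\Big(\frac{\eta_i}c\Big)^{\theta}\Big(\frac c{\eta_i}\Big)^{\theta}
\le\Big(\sum\frac{\eta_i}c\Big)^{\theta}\Big(\sum\Big(\frac c{\eta_i}\Big)^p\Big)^{\frac1{p+1}}
\le\Big(198V\big(17\sqrt\ell+N_2\big)\Big)^{\theta}.
\]
By Lemma~\ref{lem:steps}, $k\le2(N_0+N_1+N_2)+\log_2(64V)$, and $\log_2(64V)\le8V^\theta$. Hence, for an absolute constant $C_1\ge1$,
\[
k\le C_1\big(\ell+(V\sqrt\ell)^\theta\big)+C_1\big((VN_2)^\theta+N_2\big).
\]
If $C\ge2C_1$, the first term is at most $k/2$. Writing $\gamma=k^{1/p}/V$, we conclude that
\begin{equation}\label{eq:cases}
N_2\ge\frac{k\gamma}{16C_1^2}\qquad\text{or}\qquad N_2\ge\frac k{4C_1}.
\end{equation}

\textbf{Bounding the residual.} Let $L=\log(\norm{F(x_0)}/\norm{F(x_k)})$, and let $\rho_1,\dots,\rho_{N_2}$ be the ratios $r_+/r$ of the moves in the third group. By Eq.~\eqref{eq:move}, $\rho_j\le7/8$, so $L\ge N_2/8$. In the first case of Eq.~\eqref{eq:cases}, this already gives $L\ge k\log(1+\gamma)/(128C_1^2)$.

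For the second case, note that the $j$-th of these moves starts with $h\le(7/8)^{j-1}$. The corresponding values of $\sqrt h$ sum to at most $16$. By the last inequality in Eq.~\eqref{eq:move} and by Eq.~\eqref{eq:steps},
\[
\Big(\sum_j\rho_j^p\Big)^{1/p}\le16+132V\le148V .
\]
The AM--GM inequality gives $\prod_j\rho_j\le(148V/N_2^{1/p})^{N_2}$. With $C_2=592C_1$, we obtain
\[
L\ge\frac k{4C_1}\max\Big\{\frac18,\ \log\frac\gamma{C_2}\Big\}.
\]
If $\gamma\ge2C_2^2$, the maximum is at least $\frac12\log(1+\gamma)$. Otherwise it is at least $\log(1+\gamma)/(8\log(1+2C_2^2))$. This proves Eq.~\eqref{eq:main}.

Finally, the moves after iteration $k$ have total length at most $16c\norm{F(x_k)}$. So the iterates converge with the stated bound, and their limit is a root by Eq.~\eqref{eq:main}.
\end{proof}

Let $\cF(\ell)$ be the class of problems $(F,x_0,B_0)$, in any dimension, that satisfy both assumptions with $p=2$, $M_2=M$, $c^2M\norm{F(x_0)}=\ell$ and $c\norm{B_0-J(x_0)}_F\le\ell$.

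\begin{cor}\label{cor:frob}
For $\ell\geq1$, Algorithm~\ref{alg} satisfies Eq.~\eqref{eq:headline} on $\cF(\ell)$. In particular, for $L\ge1$ it reduces the residual by the factor $e^{-L}$ with
\begin{equation}\label{eq:count}
\cO\Big(\ell+(\ell L)^{2/3}+\frac{L}{\log(e+L/\ell^2)}\Big)
\end{equation}
function values and products.
\end{cor}
\begin{proof}
Here $V\le2\ell$, so $(V\sqrt\ell)^{2/3}\le2\ell$ and $1+\sqrt k/V\ge(1+\sqrt k/\ell)^{1/2}$. This gives Eq.~\eqref{eq:headline}. The function $k\log(1+\sqrt k/\ell)$ is $\Theta(k^{3/2}/\ell)$ for $k\le\ell^2$ and $\Theta(k\log(e+k/\ell^2))$ for $k\ge\ell^2$. Inverting it and using Remark~\ref{rmk:cost} gives Eq.~\eqref{eq:count}.
\end{proof}

\begin{remark}
The following count explains the result. At the start, the damping $\mu=\sqrt\ell/c$ makes Jacobian errors of that size harmless. The Jacobian travels a Frobenius distance $\cO(\ell/c)$ in total. By Theorem~\ref{thm:track}, only $\cO((\ell/\sqrt\ell)^2)=\cO(\ell)$ updates can meet a larger error. This is the number of steps that Newton's method is allowed anyway.
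\end{remark}

\begin{remark}
The algorithm does not depend on $p$, so Theorem~\ref{thm:main} holds for all admissible $p$ at once. Suppose that only the spectral constant $M$ is available and that $B_0=J(x_0)$. We may take $M_p=n^{1/p}M$. The choices $p=1$ and $p=\max\{1,\log n\}$ give the thresholds $\cO(\ell+\sqrt n\,\ell^{3/4})$ and $\cO(\ell^{3/2})$. Forming the Jacobians in Newton's method takes $\cO(n\ell)$ products.
\end{remark}

\begin{remark}
For fixed $n$ and $k\to\infty$, the local rate of \cite{YLCZ24} is faster than Eq.~\eqref{eq:headline}, and the two methods can be combined. Let $M=M_2$ and $\norm{J(x_*)^{-1}}\le c$. Once $c^2M\norm{F(x_k)}\le1/(384n)$, Theorem~\ref{thm:main} gives $ncM\norm{x_k-x_*}\le1/24$. The pair $(x_k,J(x_k))$ then meets the initial conditions of \cite{YLCZ24}.
\end{remark}

\section{Lower Bounds}

A \emph{method} receives $x_0$, $F(x_0)$, $B_0$, $c$ and $M$. In each \emph{call} it chooses $x,s,v\in\RR^n$ and learns $F(x)$, $J(x)s$ and $J(x)^\top v$. After $k$ calls it outputs a point $\hat x$. Its memory and arithmetic are unrestricted. It is \emph{transpose-free} if it always chooses $v=0$.

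\begin{thm}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all $\ell\ge C$, $k\ge1$, $n\ge C(k+\ell^2)$ and every deterministic method with $k$ calls.
\begin{enumerate}
\item If $k\le\ell/C$, then $\norm{F(\hat x)}\ge\norm{F(x_0)}/2$ for some problem in $\cF(\ell)$ with $B_0=J(x_0)$. This holds even if each call returns the whole Jacobian.
\item If $k\ge\ell$, then $\norm{F(\hat x)}\ge(1+\sqrt k/\ell)^{-5k}\norm{F(x_0)}$ for some problem in $\cF(\ell)$.
\item If the method is transpose-free and $k\le\ell^2/C$, then $\norm{F(\hat x)}\ge\norm{F(x_0)}/\ell$ for some problem in $\cF(\ell)$ with $B_0=J(x_0)=I$ and $\norm{J(x)^{-1}}\le c$ on all of $\RR^n$.
\end{enumerate}
\end{thm}

The first two parts use known techniques. Part 1 adapts the chain function of \cite{CDHS20}, and a reduction to one equation is also used for Gauss--Newton lower bounds in \cite{YG26}. Part 2 is a tridiagonal example in the style of \cite{Nem92}. Part 3 starts from the stagnation of GMRES on a cyclic shift \cite{NRT92}. Its new ingredient is a uniformly nonsingular map that turns the identity into this shift without giving the method a shortcut.

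\begin{proof}
Each problem depends on a matrix $U=[u_1,\dots,u_N]$ with orthonormal columns. We check that each family is a chain in the sense of Lemma~\ref{lem:chain}. That lemma then provides $U$ such that
\begin{equation}\label{eq:perp}
\hat x\perp u_{k+2},\dots,u_N .
\end{equation}
Since $M$ may be increased, it suffices to verify $c^2M\norm{F(x_0)}\le\ell$. Throughout, $\psi(t)=3t^2-2t^3$ on $[0,1]$, with $\psi=0$ to the left of this interval and $\psi=1$ to the right.

\textbf{Part 1.} Let $T=\lfloor\ell/144\rfloor$, $N=4T$, $\phi(t)=\psi((t+2)/4)$ and $t_-=\max\{-t,0\}$. For $y\in\RR^N$, with the convention $y_0=1$, put
\[
f(y)=T+\frac12-\sum_{i=1}^N\psi(y_{i-1})\phi(y_i)+\frac12\sum_{i=1}^N(y_i)_-^2 .
\]
Let $F(x)=f(U^\top x)e_1$ and $x_0=0$. As $\phi(0)=1/2$, we have $\norm{F(x_0)}=T$. The gradient of $f$ is continuous and piecewise smooth. Its derivative is tridiagonal, with diagonal entries at most $6+3/8+1$ and off-diagonal entries at most $9/16$ in absolute value. Since $J$ has only one nonzero row, $M_2=9$ is valid.

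If all $y_i\ge1$, then $f(y)\le T+\frac12-\frac{27}{32}N<-T$. So on the level set there is a first index $j$ with $y_j<1$. For it,
\[
\partial_jf(y)\le-\phi'(y_j)-(y_j)_-\le-\tfrac14,
\]
because $\phi'\ge9/32$ on $[-1,1]$. Thus Assumption~\ref{ass:reg} holds with $c=4$, and $c^2M\norm{F(x_0)}=144T\le\ell$.

Since $\psi(0)=\psi'(0)=0$, a point supported on the first $j$ coordinates has a gradient supported on the first $j+1$. So the family is a chain, even for calls that return $J(x)$. By Eq.~\eqref{eq:perp}, $f(U^\top\hat x)\ge T-(k+1)\ge T/2$ when $C$ is large enough.

\textbf{Part 2.} Let $N=k+2$ and $t=\ell/\sqrt{2(k+1)}$. Let $Z\in\RR^{N\times N}$ be the shift with $Ze_i=e_{i+1}$ for $i<N$ and $Ze_N=0$. Put
\[
F(x)=x+tU(Z-Z^\top)U^\top x-u_1,\qquad x_0=0,\qquad B_0=I .
\]
The constant matrix $J-I$ is skew-symmetric and has Frobenius norm $\ell$. So the problem lies in $\cF(\ell)$ with $c=1$. The family is a chain because $Z-Z^\top$ is tridiagonal.

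Define $w\in\RR^N$ by $w_1=1$ and $w_{i+1}=w_{i-1}-w_i/t$, where $w_0=0$. Then $w^\top(I+t(Z-Z^\top))e_i=0$ for $i\le k+1$. By Eq.~\eqref{eq:perp}, $\ip{Uw,F(\hat x)}=-1$. By induction, $|w_i|\le(1+1/t)^{i-1}$. Hence
\[
\norm{F(\hat x)}\ge\norm w^{-1}\ge(k+2)^{-1/2}(1+1/t)^{-(k+1)} .
\]
Now $1+1/t\le(1+\sqrt k/\ell)^2$ and $k+1\le2k$. For $k\ge\ell$ we also have $\sqrt{k+2}\le2^{\sqrt k}\le(1+\sqrt k/\ell)^k$. The claim follows.

\textbf{Part 3.} Let $N=2^\nu$, to be chosen below. For $0\le j<\nu$, let $Q_j(\alpha)$ rotate by the angle $\alpha$ in each of the $n_j=N/2^{j+1}$ planes
\[
\mathrm{span}\{e_{m+1},e_{m+2^j+1}\},\qquad m=0,\ 2^{j+1},\ 2\cdot2^{j+1},\ \dots,\ N-2^{j+1},
\]
and fix the other coordinate vectors. Put $P_0=I$ and $P_{j+1}=Q_j(\pi/2)P_j$. We claim that
\begin{equation}\label{eq:odo}
P_je_i=\pm e_{i+1}\ \text{ if }2^j\nmid i,\qquad P_je_i=\pm e_{i+1-2^j}\ \text{ if }2^j\mid i .
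\end{equation}
This is clear for $j=0$, so suppose that it holds for $j$. If $2^j\nmid i$, then $Q_j(\alpha)$ fixes $e_{i+1}$. The other indices come in pairs $m+2^j$ and $m+2^{j+1}$. The matrix $P_j$ sends their coordinate vectors to $\pm e_{m+1}$ and $\pm e_{m+2^j+1}$, and $Q_j(\pi/2)$ exchanges these up to sign. This proves Eq.~\eqref{eq:odo} for $j+1$. The same argument shows that
\begin{equation}\label{eq:hess}
Q_j(\alpha)P_je_i\in\mathrm{span}\{e_1,\dots,e_{i+1}\}\qquad\text{for all }\alpha\text{ and }i<N .
\end{equation}

Define a path of orthogonal matrices by $W(\tau)=I$ for $\tau\ge N$, $W(\tau)=P_\nu$ for $\tau\le1$, and
\[
W(\tau)=Q_j\Big(\frac\pi2\,\psi\big(2-\tau/n_j\big)\Big)P_j\qquad\text{for }n_j\le\tau\le2n_j .
\]
Let $G(\tau)=I+U(W(\tau)-I)U^\top$, which is also orthogonal. The path $G$ is continuously differentiable, piecewise smooth, and constant for $\tau\le1$. On $[n_j,2n_j]$, the rank of $G'$ is at most $2n_j\le2\tau$. Therefore
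\begin{equation}\label{eq:Gder}
\norm{G'(\tau)}=\cO(\tau^{-1}),\qquad \norm{G'(\tau)}_F=\cO(\tau^{-1/2}),\qquad \norm{G''(\tau)}=\cO(\tau^{-2}).
\end{equation}
We take
\[
F(x)=G(\norm x^2)\,x-\tfrac12u_1,\qquad x_0=\sqrt N e_1 .
\]
With $\tau=\norm x^2$, the Jacobian is $J(x)=G+2G'xx^\top=G(I+E)$, where $E=2G^\top G'xx^\top$. In particular $J(x_0)=I$. The matrix $G^\top G'$ is skew-symmetric, so $E^2=0$. Hence $\norm{J(x)^{-1}}\le1+2\tau\norm{G'}=\cO(1)$ everywhere. Off finitely many spheres, the derivative of $J$ in a unit direction $s$ is
\[
2\ip{x,s}G'+4\ip{x,s}G''xx^\top+2G'(sx^\top+xs^\top).
\]
It vanishes for $\tau<1$, and has Frobenius norm $\cO(1)$ for $\tau>1$ by Eq.~\eqref{eq:Gder}. Thus $c$ and $M_2$ are absolute constants. Since $\norm{F(x_0)}\le\frac32\sqrt N$, we have $c^2M_2\norm{F(x_0)}\le C_0\sqrt N$ for some $C_0\ge3$. Let $N$ be the largest power of two with $C_0\sqrt N\le\ell$. Then $k\le N-2$ when $C$ is large enough.

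By Eq.~\eqref{eq:hess}, both $W$ and $W'$ enlarge the support $\{1,\dots,j\}$ by at most the index $j+1$. So the family is a chain for transpose-free calls, and Eq.~\eqref{eq:perp} gives $\hat x\perp u_N$. If $\norm{\hat x}\ge1$, then $\norm{F(\hat x)}\ge1/2$ because $G$ is orthogonal. If $\norm{\hat x}<1$, then $P_\nu e_N=\pm e_1$ gives $\ip{u_1,F(\hat x)}=\pm\ip{u_N,\hat x}-1/2=-1/2$. In both cases,
\[
\norm{F(\hat x)}\ge\frac12\ge\frac{\norm{F(x_0)}}{3\sqrt N}\ge\frac{\norm{F(x_0)}}{\ell}.\qedhere
\]
\end{proof}

\begin{remark}
By Parts 1 and 2, for $\ell\ge C$ and every $L\ge1$, Eq.~\eqref{eq:count} is the dimension-free deterministic complexity of $\cF(\ell)$ up to a constant factor. By Part 3, reducing the residual by the factor $1/(2\ell)$ takes $\Theta(\ell)$ calls with transposed products and $\Omega(\ell^2)$ calls without them. The problem in Part 1 is a padded single equation, so we do not claim that bound for the subclass with invertible Jacobians. The problems in Parts 2 and 3 do belong to that subclass.
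\end{remark}

\section{Conclusion}

The restart-free update of \cite{YLCZ24} was designed for a small neighborhood of a solution. We have shown that it tracks the Jacobian along any path, and that this is enough to match Newton's global iteration bound with a constant number of products per iteration. Under a Frobenius Lipschitz condition, the resulting complexity is independent of the dimension and optimal among deterministic methods. No deterministic method attains it without transposed products. We have not settled the lower bounds for randomized methods, nor whether the threshold in Theorem~\ref{thm:main} is sharp when $p>2$ or when the initial matrix is much worse than $\cF(\ell)$ allows. The behavior of the method in finite precision also remains to be studied.

\appendix
\section{Useful Lemmas}

The first lemma is the majorization property of the Levenberg--Marquardt model from \cite{MOT23}. The second is the standard resisting oracle argument \cite{Nem92,CDHS20}. We include both proofs.

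\begin{lemma}\label{lem:maj}
Under Assumption~\ref{ass:lip}, if $q(d)\le r^2$, then $\norm{F(x+d)}^2\le q(d)$.
\end{lemma}
\begin{proof}
Let $\alpha=\norm{F+Jd}/r$ and $\beta=M\norm d^2/r$, so that $q(d)/r^2=\alpha^2+\beta\le1$. Taylor's formula gives $\norm{F(x+d)}/r\le\alpha+\beta/2$. Since $\alpha+\beta/4\le\alpha+(1-\alpha^2)/4\le1$, we get $(\alpha+\beta/2)^2=\alpha^2+\beta(\alpha+\beta/4)\le\alpha^2+\beta$.
\end{proof}

\begin{lemma}\label{lem:chain}
Consider a family of problems indexed by orthonormal vectors $u_1,\dots,u_N\in\RR^n$. Call it a \emph{chain} if it has two properties. First, the initial data depend only on $u_1$. Second, for $j<N$, the answer to any permitted call whose vectors are orthogonal to $u_{j+1},\dots,u_N$ depends only on the call and on $u_1,\dots,u_{j+1}$.

Suppose that the family is a chain, $k\le N-2$ and $n\ge N+3k+1$. Then for every deterministic method with $k$ calls, there is a member of the family on which the output is orthogonal to $u_{k+2},\dots,u_N$.
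\end{lemma}
\begin{proof}
Fix $u_1$. When the method makes call $j$, choose a unit vector $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to all vectors in the first $j$ calls, and give the answer determined by $u_1,\dots,u_{j+1}$. After the output, complete the orthonormal family with vectors orthogonal to all calls and to the output. The bound on $n$ makes these choices possible. The vectors of call $j$ are orthogonal to $u_{j+1},\dots,u_N$, so every answer was correct for the final problem.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{And65} D.~G. Anderson. Iterative procedures for nonlinear integral equations. \emph{J. ACM}, 12, 1965.
\bibitem{Bro65} C.~G. Broyden. A class of methods for solving nonlinear simultaneous equations. \emph{Math. Comp.}, 19, 1965.
\bibitem{BDM73} C.~G. Broyden, J.~E. Dennis, and J.~J. Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.}, 12, 1973.
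\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{Gri86} A.~Griewank. The ``global'' convergence of Broyden-like methods with a suitable line search. \emph{J. Austral. Math. Soc. Ser. B}, 28, 1986.
\bibitem{GSW08} A.~Griewank, S.~Schlenkrich, and A.~Walther. Optimal $r$-order of an adjoint Broyden method without the assumption of linearly independent steps. \emph{Optim. Methods Softw.}, 23, 2008.
\bibitem{GW08} A.~Griewank and A.~Walther. \emph{Evaluating Derivatives}. SIAM, second edition, 2008.
\bibitem{GE95} M.~Gu and S.~C. Eisenstat. A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. \emph{SIAM J. Matrix Anal. Appl.}, 16, 1995.
\bibitem{JJM23} R.~Jiang, Q.~Jin, and A.~Mokhtari. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. In \emph{COLT}, 2023.
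\bibitem{JM24} R.~Jiang and A.~Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.
\bibitem{LF00} D.-H. Li and M.~Fukushima. A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. \emph{Optim. Methods Softw.}, 13, 2000.
\bibitem{LYZ21} D.~Lin, H.~Ye, and Z.~Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv preprint, 2021.
\bibitem{LCLL23} C.~Liu, C.~Chen, L.~Luo, and J.~C.~S. Lui. Block Broyden's methods for solving nonlinear equations. In \emph{NeurIPS}, 2023.
\bibitem{LLL25} C.~Liu, L.~Luo, and J.~C.~S. Lui. An enhanced Levenberg--Marquardt method via Gram reduction. In \emph{AAAI}, 2025.
\bibitem{MOT23} N.~Marumo, T.~Okuno, and A.~Takeda. Majorization-minimization-based Levenberg--Marquardt method for constrained nonlinear least squares. \emph{Comput. Optim. Appl.}, 84, 2023.
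\bibitem{MOT25} N.~Marumo, T.~Okuno, and A.~Takeda. Accelerated-gradient-based generalized Levenberg--Marquardt method with oracle complexity bound and local quadratic convergence. \emph{Math. Program.}, 2025.
\bibitem{MS10} R.~D.~C. Monteiro and B.~F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM J. Optim.}, 20, 2010.
\bibitem{NRT92} N.~M. Nachtigal, S.~C. Reddy, and L.~N. Trefethen. How fast are nonsymmetric matrix iterations? \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
\bibitem{Nem92} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem{Nes07} Y.~Nesterov. Modified Gauss--Newton scheme with worst case guarantees for global performance. \emph{Optim. Methods Softw.}, 22, 2007.
\bibitem{PT20} B.~Polyak and A.~Tremba. New versions of Newton method: step-size choice, convergence domain and under-determined equations. \emph{Optim. Methods Softw.}, 35, 2020.
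\bibitem{SGW10} S.~Schlenkrich, A.~Griewank, and A.~Walther. On the local convergence of adjoint Broyden methods. \emph{Math. Program.}, 121, 2010.
\bibitem{SW09} S.~Schlenkrich and A.~Walther. Global convergence of quasi-Newton methods based on adjoint Broyden updates. \emph{Appl. Numer. Math.}, 59, 2009.
\bibitem{SS99} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7, 1999.
\bibitem{Tse00} P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38, 2000.
\bibitem{YLCZ24} H.~Ye, D.~Lin, X.~Chang, and Z.~Zhang. Anderson acceleration without restart: A novel method with $n$-step super quadratic convergence rate. arXiv:2403.16734, 2024.
\bibitem{YLZ21} H.~Ye, D.~Lin, and Z.~Zhang. Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations. arXiv preprint, 2021.
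\bibitem{YG26} N.~Yudin and A.~Gasnikov. Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
\end{thebibliography}
\end{document}
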